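# Best low-rank approximants with structured error, for displacement operators separated by a circle

Claude

*Autonomous unpublished manuscript*

A matrix $H$ has displacement rank $r$ if $AH-HB$ has rank $r$. Suppose that $A$ and $B$ are separated by a circle or a line, in a sense that covers Toeplitz and Hankel matrices and all pairs with disjoint numerical ranges. We prove that, for every $k$, $H$ has an approximant of rank at most $k$ whose error has 2-norm exactly $\sigma_{k+1}(H)$ and displacement rank at most $r$. This is a finite-dimensional counterpart of the Adamjan–Arov–Krein theorem, with no loss in rank or accuracy. For a Sylvester equation with disjoint numerical ranges and a rank-one right-hand side, the ADI iteration with the right $k$ pairs of shifts is therefore exactly as accurate in 2-norm as the truncated SVD, for each $k$ below the rank of the solution. We identify these shifts in terms of singular vectors. For Cauchy matrices with nodes in general position, separation is also shown to be necessary.

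Keywords: matrix approximation, displacement rank, generalized Schur algorithm, ADI iteration.

## 1. INTRODUCTION AND MOTIVATION

Let $H:m\times n$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros. Let $A$ and $B$ be square matrices, and write

$$AH-HB=FG^*,\qquad F:m\times r,\quad G:n\times r. \tag{1}$$

The least possible $r$ is the displacement rank of $H$. Given $k$, we look for a splitting $H=\hat H+E$ such that

$$\begin{array}{ll}(a)&\operatorname{rank}(\hat H)\le k,\\ (b)&\|E\|=\sigma_{k+1},\\ (c)&\operatorname{rank}(AE-EB)\le r,\end{array}\tag{2}$$

where $\|\cdot\|$ is the 2-norm. Conditions (a) and (b) make $\hat H$ a best approximant, and (c) asks that the error keep the structure of $H$.

Two applications lead to this problem. In harmonic retrieval and array processing, the matrices to be approximated are of Hankel, Toeplitz or Vandermonde type. They have $r\le2$, and fast algorithms depend on this [2]. In model reduction, (1) is a Sylvester or Lyapunov equation for an unknown $H$. For $r=1$, $k$ steps of the alternating direction implicit (ADI) iteration [3] give an approximant that satisfies (a) and (c). One would like to know how much accuracy is lost by using only approximants of this special form.

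The two obvious approaches to (2) fail.

1. *The truncated SVD violates (c).* Take
$$A=\begin{bmatrix}1&-2\\2&1\end{bmatrix},\quad B=\begin{bmatrix}-1&-3\\2&-1\end{bmatrix},\quad H=\begin{bmatrix}2&0\\0&1\end{bmatrix},\quad AH-HB=\begin{bmatrix}4\\2\end{bmatrix}\begin{bmatrix}1&1\end{bmatrix}.\tag{3}$$
For $k=1$, the truncation error $\operatorname{diag}(0,1)$ has displacement rank 2. Nevertheless, (2) has the solution $E=\operatorname{diag}(1/3,1)$.

2. *The structure cannot be imposed on $\hat H$ itself.* For Hankel operators on $\ell^2$ this is possible, by the theorem of Adamjan, Arov and Krein (AAK) [4]. For finite Hankel matrices it fails in general, already for $k=1$ [5]. In example (3), the best approximants are $\operatorname{diag}(t,0)$ with $|t-2|\le1$, and they all have displacement rank 2. Condition (c) bounds the displacement rank of $\hat H$ by $2r$, and here that bound is attained.

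Our main result, theorem 5, is that (2) is solvable for every $H$ and $k$ whenever $A$ and $B$ are *separated*, as defined in section 2. Neither normality nor a gap in the singular values is needed. For $r=1$ and disjoint numerical ranges, we obtain the identity

$$\sigma_{k+1}(H)=\min_{\rho}\ \|\rho(A)\,H\,(1/\rho)(B)\|, \tag{4}$$

where $\rho$ ranges over the rational functions of degree at most $k$ (theorem 8). The matrix on the right is the ADI error, so ADI with optimal shifts loses nothing. Theorem 9 determines these shifts, and theorem 7 treats general $r$. Theorem 10 shows that, for diagonal $A$ and $B$ in general position, separation cannot be weakened at all. Our constructions use $H$ itself, so they do not amount to a faster solver for (1), and we make no claims about rounding errors.

The starting point is the Schur method of van der Veen [1]. He showed that the minimal-rank approximants with error at most $\varepsilon$ form a large family, and that they can be obtained from the signature of $\varepsilon^2I-HH^*$ without an SVD. We use the same signature to count the eigenvalues of two rank-$r$ modifications of $A$ and $B$ in a half-plane. The corresponding invariant subspaces select a member of the family that satisfies (c). Floater et al. [6] have also suggested searching among the best approximants for structured ones.

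The general results known for displacement structure are upper bounds. The inequality "$\le$" in (4) underlies the Zolotarev bounds of Beckermann and Townsend [7]. Kapralov, Musco and Sheth [8] give accurate Hankel approximants of positive semidefinite Hankel matrices, but not the error $\sigma_{k+1}$ at rank $k$. Near-optimality of ADI with well-chosen shifts has been observed numerically [9], and local optimality results are known in an energy norm [10]. Two special cases of (4) are essentially contained in the theory of $n$-widths. Real Cauchy matrices with nodes in disjoint intervals fall under the work of Melkman and Micchelli [11] on totally positive kernels. Positive semidefinite Cauchy matrices correspond to the Blaschke product formulas of Fisher, Micchelli and Stessin [12, 13]. To our knowledge, theorem 5 and the general form of (4) are new.

Several of the tools are classical. Glover [14] used the inertia of Lyapunov equations for Hankel-norm approximation. Treil and Volberg [15] derived generalized AAK theorems from invariant semidefinite subspaces. The invariance of displacement rank under Schur complementation is the basis of the generalized Schur algorithm [2].

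## 2. DISPLACEMENT STRUCTURE AND INERTIA

Matrices are complex unless stated otherwise. We write $\operatorname{Re}A=(A+A^*)/2$, and inequalities between Hermitian matrices are in the semidefinite order. "Imaginary" includes zero.

Call the pair $(A,B)$ *normalized* if

$$\operatorname{Re}A\ge0,\qquad \operatorname{Re}B\le0 .$$

Call it *regular* if it is normalized and neither matrix has an imaginary eigenvalue. Call it *separated* if $(\mu(A),\mu(B))$ is normalized for some Möbius map $\mu(z)=(az+b)/(cz+e)$ that is finite on both spectra. Such a map preserves the displacement rank of every matrix, because

$$\mu(A)H-H\mu(B)=(ae-bc)\,(cA+eI)^{-1}(AH-HB)(cB+eI)^{-1}.\tag{5}$$

There are three main examples.

* The numerical ranges of $A$ and $B$ lie in opposite closed half-planes. This includes any two Hermitian matrices. Numerical ranges are compact and convex, so if they are disjoint, an affine $\mu$ gives $\operatorname{Re}\mu(A)>0$ and $\operatorname{Re}\mu(B)<0$.
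* $A$ and $B$ are normal, with spectra on opposite closed sides of a circle. This includes any two unitary matrices.
* The displacement has the Stein form $H-S_1HS_2^*$, where $S_1,S_2$ are contractions. After multiplying both by one unimodular scalar, neither has the eigenvalue $-1$. Then $A=(I-S_1)(I+S_1)^{-1}$ and $B=-(I-S_2^*)(I+S_2^*)^{-1}$ form a normalized pair, and
$$AH-HB=2(I+S_1)^{-1}(H-S_1HS_2^*)(I+S_2^*)^{-1}.\tag{6}$$

We need three standard facts, and include their short proofs.

**Lemma 1. (cf. [2])** *Suppose that (1) holds, that $C$ is invertible, and that*

$$AX-X\Lambda=F\alpha,\qquad \Omega Y^*-Y^*B=\beta^*G^*,\qquad \Omega C-C\Lambda=\beta^*\alpha ,\tag{7}$$

*where $\Lambda,\Omega,C$ are $d\times d$ and $\alpha,\beta$ are $r\times d$. Then $E=H-XC^{-1}Y^*$ satisfies*

$$AE-EB=(F-XC^{-1}\beta^*)(G^*-\alpha C^{-1}Y^*).\tag{8}$$

PROOF By (1) and the first two equations of (7),
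$$AE-EB=FG^*-F\alpha C^{-1}Y^*-XC^{-1}\beta^*G^*+X(C^{-1}\Omega-\Lambda C^{-1})Y^* .$$
By the third, the last bracket equals $C^{-1}\beta^*\alpha C^{-1}$. ∎

**Lemma 2. ([16])** *Let $M$ be Hermitian and invertible, let $W$ have no imaginary eigenvalue, and let $WM+MW^*\ge0$. Then $W$ has as many eigenvalues in the left half-plane as $M$ has negative eigenvalues.*

PROOF Along solutions of $\dot x=Wx$, the form $x^*M^{-1}x$ is nondecreasing. It is therefore nonpositive on the stable subspace of $W$ and nonnegative on the antistable subspace. The dimensions of these subspaces are at most the numbers of negative and positive eigenvalues of $M$, respectively. They add up to the size of $M$, so both bounds are equalities. ∎

A *singular pair* for $\sigma$ consists of unit vectors $u,v$ with $Hv=\sigma u$ and $H^*u=\sigma v$. Put $\sigma_0=\infty$.

**Lemma 3.** *Let $\sigma_k>\sigma_{k+1}>0$, and let $\hat H$ satisfy (a) and (b) of (2). Then $\operatorname{rank}(\hat H)=k$, and $\hat Hv=0$, $\hat H^*u=0$ for every singular pair for $\sigma_{k+1}$.*

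PROOF The form $\sigma_{k+1}^2I-H^*H$ is nonnegative on $\ker\hat H$ and has $v$ in its null space. Hence it is nonnegative on $\ker\hat H+\mathbb Cv$. It has $k$ negative eigenvalues, so this subspace has dimension at most $n-k$. This gives the rank and $\hat Hv=0$. Now apply the same argument to $H^*$. ∎

## 3. APPROXIMATION THEORY

We begin with a regular pair and, as in [1], with a tolerance $\varepsilon>0$ that is not a singular value of $H$. Let $d$ be the number of singular values above $\varepsilon$, and put

$$M=\begin{bmatrix}\varepsilon I&H\\H^*&\varepsilon I\end{bmatrix},\qquad W=\begin{bmatrix}A&\\&-B^*\end{bmatrix},\qquad f=\begin{bmatrix}F\\0\end{bmatrix},\qquad g=\begin{bmatrix}0\\G\end{bmatrix}.$$

The matrix $M$ is invertible and has $d$ negative eigenvalues. The spectrum of $W$ lies in the open right half-plane. Equation (1) becomes

$$WM+MW^*=D+fg^*+gf^*,\qquad D=\varepsilon(W+W^*)\ge0.\tag{9}$$

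The right-hand side may be indefinite. A single matrix,

$$K=[K_1\ \ K_2]=(g-f)^*M^{-1}\qquad(K_1:r\times m,\ \ K_2:r\times n),$$

makes it semidefinite in two different ways. With $W_1=W-fK$ and $W_2=W+gK$, substitution in (9) gives

$$W_1M+MW_1^*=D+2ff^*,\qquad W_2M+MW_2^*=D+2gg^*.\tag{10}$$

Algorithm 1 takes the column space of the approximant from $W_1$ and its row space from $W_2$.

> Input: a regular pair $(A,B)$; $H,F,G$ satisfying (1); $\varepsilon$
> Output: $\hat H$
>
> $[K_1\ \ K_2]:=[-F^*\ \ G^*]\,M^{-1}$
> $X:=$ a basis of the spectral subspace of $A-FK_1$ for the left half-plane
> $Y:=$ a basis of the spectral subspace of $B^*-GK_2$ for the right half-plane
> Define $\Lambda,\Omega$ by $(A-FK_1)X=X\Lambda$ and $(B^*-GK_2)Y=Y\Omega^*$
> $\alpha:=K_1X,\quad \beta:=-K_2Y$
> Solve $\Omega C-C\Lambda=\beta^*\alpha$ for $C$
> $\hat H:=XC^{-1}Y^*$

Algorithm 1. A minimal-rank approximant with structured error.

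**Theorem 4.** *Let $(A,B)$ be regular, let (1) hold, and let $H$ have $d$ singular values above $\varepsilon>0$ and none equal to it. Then $X$ and $Y$ in algorithm 1 have $d$ columns, and $C$ is invertible. The matrix $\hat H$ has rank $d$, and $E=H-\hat H$ satisfies $\|E\|<\varepsilon$ and (8).*

PROOF *The subspaces.* Suppose $W_1^*w=i\theta w$ with $\theta$ real. Then (10) gives $w^*(D+2ff^*)w=0$. Hence $f^*w=0$ and $W^*w=i\theta w$, so $w=0$. Thus $W_1$ has no imaginary eigenvalue, and the same argument applies to $W_2$. By lemma 2, each has exactly $d$ eigenvalues in the left half-plane. Now

$$W_1=\begin{bmatrix}A-FK_1&-FK_2\\0&-B^*\end{bmatrix},\qquad W_2=\begin{bmatrix}A&0\\GK_1&-(B^*-GK_2)\end{bmatrix},$$

and the blocks $-B^*$ and $A$ contribute none of these eigenvalues. So $X$ and $Y$ have $d$ columns. If $d=0$, we are done. Otherwise, $C$ is well defined because $\Lambda$ and $\Omega$ have disjoint spectra, and (7) holds by construction.

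*A Lyapunov equation.* Put

$$U=\begin{bmatrix}X&\\&Y\end{bmatrix},\quad T=\begin{bmatrix}-\Lambda&\\&\Omega^*\end{bmatrix},\quad \Gamma=\begin{bmatrix}0&C^*\\C&0\end{bmatrix},\quad \alpha_0=[\alpha\ \ 0],\quad\beta_0=[0\ \ \beta].$$

The spectrum of $T$ lies in the open right half-plane, and (7) reads

$$WU+UT=f\alpha_0+g\beta_0,\qquad \Gamma T+T^*\Gamma=2\operatorname{Re}(\beta_0^*\alpha_0).\tag{11}$$

Let $V=M^{-1}U$. Since $(g-f)^*V=KU=\alpha_0-\beta_0$, we may define

$$\xi=g^*V-\alpha_0=f^*V-\beta_0 .$$

Consider the Hermitian matrix $P=\Gamma-U^*M^{-1}U=\Gamma-V^*U$. Substituting $UT=f\alpha_0+g\beta_0-WMV$, and then using (9), we find

$$\begin{aligned}PT+T^*P&=2\operatorname{Re}(\beta_0^*\alpha_0-V^*f\alpha_0-V^*g\beta_0)+V^*(WM+MW^*)V\\&=V^*DV+2\operatorname{Re}\big[(f^*V-\beta_0)^*(g^*V-\alpha_0)\big]\\&=V^*DV+2\xi^*\xi .\end{aligned}\tag{12}$$

It follows that $P=\int_0^\infty e^{-sT^*}(V^*DV+2\xi^*\xi)e^{-sT}ds\ge0$.

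*$P$ is positive definite.* If $Px=0$, then (12) gives first $DVx=0$ and $\xi x=0$, and then $PTx=0$. So a nonzero kernel of $P$ would contain an eigenvector $x$ of $T$, say $Tx=tx$ with $\operatorname{Re}t>0$. Put $w=Vx$, which is nonzero because $U$ has full column rank. By (9) and (11),

$$(WM+MW^*)w=f\alpha_0x+g\beta_0x=WMw+tMw .$$

Hence $W^*w=tw$, and $0=w^*Dw=2\varepsilon\operatorname{Re}(t)\|w\|^2$. This is a contradiction.

*The error.* The bordered matrix

$$\begin{bmatrix}M&U\\U^*&\Gamma\end{bmatrix}$$

is congruent to $\operatorname{diag}(M,P)$. It is therefore invertible, with exactly $d$ negative eigenvalues. The eigenvalues of $\Gamma$ are plus and minus the singular values of $C$. If $C$ were singular, $\Gamma$ would have at least $d+1$ nonpositive eigenvalues, and by interlacing so would the bordered matrix. Hence $C$ is invertible, and $\Gamma$ accounts for all $d$ negative eigenvalues. Its Schur complement

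$$M-U\Gamma^{-1}U^*=\begin{bmatrix}\varepsilon I&E\\E^*&\varepsilon I\end{bmatrix}$$

is then positive definite, which means $\|E\|<\varepsilon$. Finally, $\hat H=XC^{-1}Y^*$ has rank $d$, and lemma 1 gives (8). ∎

To remove regularity, it is not enough to shift $A$ and $B$ apart. The map $H\mapsto AH-HB$ can be singular, and then a shift can raise the displacement rank of every nearby matrix. We perturb only in the directions of $F$ and $G$ instead.

**Theorem 5.** *Let $(A,B)$ be separated, and let $\operatorname{rank}(AH-HB)\le r$. For every $k\ge0$ there is a splitting $H=\hat H+E$ with*

$$\operatorname{rank}(\hat H)\le k,\qquad\|E\|=\sigma_{k+1},\qquad\operatorname{rank}(AE-EB)\le r.$$

*The same holds for the displacement $H-S_1HS_2^*$ with any contractions $S_1,S_2$. If $(A,B)$ is normalized and $A,B,H$ are real, the splitting can be taken real.*

PROOF By (5) and (6), we may assume that $(A,B)$ is normalized. Fix $\delta>0$, and fix $\varepsilon>\sigma_{k+1}$ that is not a singular value. Consider all normalized pairs $(A',B')$ with

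$$\|A'-A\|<\delta,\qquad\|B'-B\|<\delta,\qquad\operatorname{rank}(A'H-HB')\le r.$$

Let $\mathcal U$ and $\mathcal V$ be the spans of the eigenvectors of $A'$ and of $B'$ for imaginary eigenvalues. Choose a pair that minimizes $\dim\mathcal U+\dim\mathcal V$, and write $A'H-HB'=FG^*$, with $r$ columns in each factor.

If $A'u=i\theta u$, then $u^*(\operatorname{Re}A')u=0$, so $(\operatorname{Re}A')u=0$ and $A'^*u=-i\theta u$. The converse holds in the same way. Thus $\mathcal U$ reduces $A'$, and $A'=A_0\oplus A_1$, where $A_0$ is skew-Hermitian and $A_1$ has no imaginary eigenvalue. Similarly, $\mathcal V$ gives $B'=B_0\oplus B_1$.

For small $t>0$, the pair $(A'+tFF^*,B')$ is also under consideration, since the displacement of $H$ becomes $F(G^*+tF^*H)$. An eigenvector of $A'+tFF^*$ for an imaginary eigenvalue is annihilated by $F^*$, and hence lies in $\mathcal U\cap\ker F^*$. Minimality forces $F^*\mathcal U=0$. The pair $(A',B'-tGG^*)$ likewise gives $G^*\mathcal V=0$.

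Consequently, $B'v=i\theta v$ implies $A'Hv=i\theta Hv$, so $H\mathcal V\subset\mathcal U$. Taking adjoints gives $H^*\mathcal U\subset\mathcal V$. Therefore $H=H_0\oplus H_1$, with

$$A_0H_0=H_0B_0,\qquad\operatorname{rank}(A_1H_1-H_1B_1)\le r .$$

Since $A_0$ and $B_0$ are skew-Hermitian, $H_0^*H_0$ commutes with $B_0$. So does its spectral projector $\Pi$ for $[0,\varepsilon^2]$, and $E_0=H_0\Pi$ has zero displacement. The pair $(A_1,B_1)$ is regular, so theorem 4 supplies an error $E_1$ for $H_1$. The two blocks together have at most $k$ singular values above $\varepsilon$. Hence $E=E_0\oplus E_1$ satisfies

$$\operatorname{rank}(H-E)\le k,\qquad\|E\|\le\varepsilon,\qquad\operatorname{rank}(A'E-EB')\le r .$$

Let $\delta\to0$ and $\varepsilon\downarrow\sigma_{k+1}$, and take a convergent subsequence of the matrices $E$. Upper bounds on rank persist in the limit. The limit has norm at most $\sigma_{k+1}$, with equality by the Eckart–Young theorem.

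For real data, minimize over real pairs and take $F,G$ real. All subspaces used here and in algorithm 1 are then closed under conjugation, and so have real bases. ∎

Algorithm 1 also respects Hermitian symmetry.

**Corollary 6.** *Let $(A,-A^*)$ be regular and $H$ Hermitian. Then (2), with $B=-A^*$, has a Hermitian solution for which $AE+EA^*$ has no more positive eigenvalues, and no more negative eigenvalues, than $AH+HA^*$. If $H\ge0$, then also $\hat H\ge0$.*

PROOF Write $AH+HA^*=FJF^*$, where $J$ is a signature matrix of minimal size, and take $G=FJ$. The exchange of the two blocks commutes with $M$ and maps $g-f$ to $-(g-f)J$. Hence $K_2=-JK_1$ and $B^*-GK_2=-(A-FK_1)$. We may then take $Y=X$, which gives $\Omega=-\Lambda^*$ and $\beta=J\alpha$. So $C$ is Hermitian, and (8) has the form $F_1JF_1^*$.

If $H\ge0$, then $\hat H=H-E$ is positive definite on the span of the first $d$ eigenvectors of $H$. As it has rank $d$, it is semidefinite. All stated properties persist along a convergent subsequence as $\varepsilon\downarrow\sigma_{k+1}$. ∎

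## 4. RECURSIVE COMPUTATION OF THE APPROXIMANT

Algorithm 1 subtracts a matrix of rank $d$ at once. We now show that the same tolerance is reached by rank-one steps.

### Elementary steps

Let $(A,B)$ be regular. Choose shifts $\lambda,\omega$ with $\operatorname{Re}\lambda<0<\operatorname{Re}\omega$, and directions $a,b\in\mathbb C^r$ with $b^*a\ne0$. An *elementary step* computes

$$x=(A-\lambda I)^{-1}Fa,\qquad y^*=b^*G^*(\omega I-B)^{-1},\qquad c=\frac{b^*a}{\omega-\lambda},$$

and makes the replacements

$$H\leftarrow H-xy^*/c,\qquad F\leftarrow F-xb^*/c,\qquad G^*\leftarrow G^*-ay^*/c.\tag{13}$$

By lemma 1, equation (1) remains valid. The subtracted terms add up to the approximant, and once the shifts and directions are given, they are computed from $A,B,F,G$ alone. This is a step of the generalized Schur algorithm on a bordered matrix. It is also a tangential ADI step (see [17] for the Lyapunov case).

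**Theorem 7.** *Let $(A,B)$ be regular and let (1) hold. For every $\varepsilon>\sigma_{k+1}$, some sequence of at most $k$ elementary steps transforms $H$ into a matrix of norm less than $\varepsilon$.*

PROOF Decrease $\varepsilon$ slightly, if necessary, so that theorem 4 applies, with $d\le k$. We may assume $d\ge1$. The solutions $X,Y,C$ of (7) depend continuously on $\Lambda,\Omega,\alpha,\beta$. Small changes in these four matrices therefore keep $C$ invertible and $\|H-XC^{-1}Y^*\|<\varepsilon$.

First perturb $\Lambda$ and $\Omega$ so that they have simple eigenvalues. Diagonalize them by changes of basis, which leave $XC^{-1}Y^*$ unchanged. In terms of the columns of $\alpha$ and $\beta$, we then have $C_{ij}=\beta_i^*\alpha_j/(\omega_i-\lambda_j)$. Each leading minor of $C$ is a polynomial in the entries of $\alpha$ and $\beta^*$. It is not identically zero, because it is a Cauchy determinant when all columns equal one unit vector. A further perturbation makes all leading minors nonzero.

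Equations (1) and (7) together say that

$$\begin{bmatrix}\Omega&\\&A\end{bmatrix}\begin{bmatrix}C&Y^*\\X&H\end{bmatrix}-\begin{bmatrix}C&Y^*\\X&H\end{bmatrix}\begin{bmatrix}\Lambda&\\&B\end{bmatrix}=\begin{bmatrix}\beta^*\\F\end{bmatrix}\begin{bmatrix}\alpha&G^*\end{bmatrix}.$$

Elimination of the first pivot acts on $H,F,G$ as in (13). By lemma 1, it leaves an equation of the same form, with a border smaller by one. All $d$ pivots are nonzero, and the final Schur complement is $H-XC^{-1}Y^*$. ∎

### Displacement rank one

Let $\mathcal R_k$ be the set of functions $\rho=p/q$, where $p,q$ are polynomials of degree at most $k$ and $q(A),p(B)$ are invertible. Put

$$E_\rho=\rho(A)H(1/\rho)(B)=q(A)^{-1}p(A)\,H\,q(B)p(B)^{-1}.$$

Then $AE_\rho-E_\rho B=F_\rho G_\rho^*$, where $F_\rho=\rho(A)F$ and $G_\rho^*=G^*(1/\rho)(B)$.

**Theorem 8.** *Let (1) hold with $r=1$. Suppose that $(A,B)$ is regular, or becomes regular under a Möbius map, as happens when the numerical ranges are disjoint. Then, for every $k\ge0$,*

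$$\sigma_{k+1}=\min_{\rho\in\mathcal R_k}\|E_\rho\| .$$

PROOF Composition with a Möbius map preserves degrees, so we may assume regularity.

The inequality $\sigma_{k+1}\le\|E_\rho\|$ is proved as in [7]. Write $q(z)p(w)-p(z)q(w)=(z-w)\sum_{i,j=0}^{k-1}c_{ij}z^iw^j$. Then

$$H-E_\rho=\sum_{i,j=0}^{k-1}c_{ij}\,\big(q(A)^{-1}A^iF\big)\big(G^*B^jp(B)^{-1}\big),\tag{14}$$

which has rank at most $k$.

For the reverse inequality, note that with $r=1$ the step (13) replaces $F,G$ by $F_\rho,G_\rho$, where $\rho(z)=(z-\omega)/(z-\lambda)$. Since (1) has a unique solution, it replaces $H$ by $E_\rho$. By theorem 7, $\sigma_{k+1}$ is thus the infimum of $\|E_\rho\|$ over those $p,q$ for which $p$ has no zero in the open left half-plane and $q$ has none in the open right half-plane. Scale both coefficient vectors to norm one. By Hurwitz's theorem, these pairs then form a compact set. On that set $q(A)$ and $p(B)$ are invertible, so the infimum is attained. ∎

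### The optimal shifts

If the numerical ranges are disjoint, an affine change of variable gives $\operatorname{Re}A>0$ and $\operatorname{Re}B<0$. In that case the minimizer can be read off from one singular pair.

**Theorem 9.** *Let (1) hold with $r=1$, $\operatorname{Re}A>0$ and $\operatorname{Re}B<0$. Then the nonzero singular values of $H$ are simple. Let $k<\operatorname{rank}(H)$, let $u,v$ be a singular pair for $\sigma_{k+1}$, and put*

$$\varphi(z)=u^*(A-zI)^{-1}F,\qquad\psi(z)=G^*(B-zI)^{-1}v .$$

*Counted with multiplicity, $\varphi$ has exactly $k$ zeros $\lambda_j$ in the open left half-plane, and $\psi$ has exactly $k$ zeros $\omega_j$ in the open right half-plane. Up to a constant factor, the unique minimizer in theorem 8 is*

$$\rho(z)=\prod_{j=1}^k\frac{z-\omega_j}{z-\lambda_j}.$$

PROOF Put $\sigma=\sigma_{k+1}$, and assume first that $\sigma_k>\sigma$. Let $\rho=p/q$ be any minimizer, and put $E=E_\rho$ and $N=\sigma^2I-E^*E\ge0$. Lemma 3 gives $Ev=\sigma u$, so $Nv=0$.

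If $w\ne0$ and $G_\rho^*w=0$, then $EBw=AEw$, and hence

$$\operatorname{Re}(w^*NBw)=\sigma^2\operatorname{Re}(w^*Bw)-\operatorname{Re}\big((Ew)^*A(Ew)\big)<0 .\tag{15}$$

As $v^*NBv=0$, this shows $G_\rho^*v\ne0$. That holds for every right singular vector for $\sigma$, so $\sigma$ is simple. Applying this at the first occurrence of each nonzero singular value shows that all of them are simple. The assumption $\sigma_k>\sigma$ is therefore always met.

Let $\psi_\rho(z)=G_\rho^*(B-zI)^{-1}v$. For $\operatorname{Re}z\ge0$, the vector $w=(B-zI)^{-1}v$ satisfies $w^*NBw=z\,w^*Nw$, which has nonnegative real part. By (15), $\psi_\rho(z)=G_\rho^*w\ne0$. Moreover, $z\psi_\rho(z)\to-G_\rho^*v\ne0$ as $z\to\infty$.

By lemma 3, the matrix (14) has rank $k$ and annihilates $v$. Hence $\rho$ has degree exactly $k$, and $G^*B^jp(B)^{-1}v=0$ for $0\le j<k$. Therefore

$$q(z)\psi(z)-p(z)\psi_\rho(z)=G^*\big[q(z)p(B)-p(z)q(B)\big](B-zI)^{-1}p(B)^{-1}v=0,$$

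because the bracket times $(B-zI)^{-1}$ is a polynomial in $B$ of degree less than $k$. So $\rho=\psi/\psi_\rho$. It has no pole in the closed right half-plane or at infinity, and its zeros in that half-plane are those of $\psi$.

Now apply the same argument to $(-B^*,-A^*,H^*)$, with the minimizer $z\mapsto1/\overline{\rho(-\bar z)}$. It shows that $\rho$ has no zero in the closed left half-plane or at infinity, and that its poles in that half-plane are the zeros of $\varphi$. This locates all $k$ zeros and all $k$ poles of $\rho$. ∎

In example (3) with $k=1$, we have $u=v=[0\ \ 1]^T$, and the shifts are $\lambda=-3$ and $\omega=2$. One step of (13) gives $E=\operatorname{diag}(1/3,1)$.

## 5. BREAKDOWN WITHOUT SEPARATION

For $A=\operatorname{diag}(a_i)$ and $B=\operatorname{diag}(b_j)$ with disjoint spectra, the matrices of displacement rank at most one are the scaled Cauchy matrices $[f_ig_j/(a_i-b_j)]$. For nodes in general position, the hypothesis of theorem 5 is necessary as well as sufficient.

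**Theorem 10.** *Let $a_1,\dots,a_m,b_1,\dots,b_n$ be distinct, with no four on a circle or line, and let $A=\operatorname{diag}(a_i)$, $B=\operatorname{diag}(b_j)$. The following are equivalent:*

*(i) a circle or line separates the $a_i$ from the $b_j$;*

*(ii) problem (2) is solvable for all $k$, $r$ and all $H$ satisfying (1);*

*(iii) problem (2) is solvable for $k=r=1$ and all $H$ satisfying (1).*

PROOF Theorem 5 shows that (i) implies (ii), and (ii) contains (iii). Suppose that (i) fails. We construct a counterexample to (iii).

*Five nodes.* Project the nodes stereographically onto the sphere in $\mathbb R^3$, where circles and lines become plane sections. The convex hulls of the two sets meet. By Kirchberger's theorem [18], there are subsets with at most five points in total whose convex hulls meet. Take minimal such subsets, so that a common point has positive coefficients in both. No four nodes are coplanar, so there are exactly five points. No point of the sphere is a convex combination of other points of it, so they split as two and three. After transposing and renumbering, they are $a_1,a_2$ and $b_1,b_2,b_3$.

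Put $\zeta_j=(b_j-a_1)/(b_j-a_2)$. Suppose that $\zeta_1,\zeta_2,\zeta_3$ lay on one closed side of a line through $0$. Then a plane through the projections of $a_1,a_2$ would have those of $b_1,b_2,b_3$ on one closed side. The common point of the hulls would force all five into that plane, which is excluded. So $0$ is interior to the triangle $\zeta_1\zeta_2\zeta_3$, and there are $\pi_j>0$ with

$$\sum\pi_j=1,\qquad\sum\pi_j\zeta_j=0,\qquad\Big|\sum\pi_j\zeta_j^2\Big|<\sum\pi_j|\zeta_j|^2 .\tag{16}$$

The last inequality is strict because the $\zeta_j$ are not on a line through $0$.

It suffices to find a $2\times3$ counterexample on these nodes. Indeed, we can pad it with zeros, and a solution of (2) for the padded matrix restricts to a solution for the small one. The $2\times3$ matrices of displacement rank at most one are exactly those with columns of the form $g_j[f_1\ \ f_2\zeta_j]^T$.

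*A prescribed singular pair.* For $\tau>0$, let $\sigma=(1+\tau^2)^{-1/2}$, $u=\sigma[1\ \ \tau]^T$ and $v=[\sqrt{\pi_j}\,]_{j=1}^3$. Call a matrix of the above form *admissible* if $u,v$ is a singular pair of it for $\sigma$. Multiplying from the left by $u^*$ and by $\sigma[-\tau\ \ 1]$ shows that admissibility means

$$g_j(f_1+\tau f_2\zeta_j)=\sqrt{\pi_j},\qquad\sum\pi_j\eta_j=0,\qquad\text{where }\ \eta_j=\frac{f_2\zeta_j-\tau f_1}{f_1+\tau f_2\zeta_j}.$$

The other singular value is then $\sigma(\sum\pi_j|\eta_j|^2)^{1/2}$. The case $f_1=0$ gives $\eta_j=1/\tau$ and is not admissible, so we put $c=f_2/f_1$. As a function of $c$, the sum $\sum\pi_j\eta_j$ is rational, has poles at the three points $-1/(\tau\zeta_j)$, and equals $1/\tau$ at infinity. It therefore has a finite zero, and admissible matrices exist.

We claim that, for small $\tau$, every admissible matrix has norm larger than $\sigma$. We have $\eta_j(1+\tau c\zeta_j)=c\zeta_j-\tau$, and summing with the weights $\pi_j$ gives

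$$c\sum\pi_j\zeta_j\eta_j=-1 .$$

Suppose that $\sum\pi_j|\eta_j|^2\le1$ along a sequence $\tau\to0$. Then the $\eta_j$ are bounded, and so is $c$, because $c\zeta_j=(\eta_j+\tau)/(1-\tau\eta_j)$. A subsequence converges, and in the limit $\eta_j=c\zeta_j$. By (16),

$$1=|c|^2\Big|\sum\pi_j\zeta_j^2\Big|<|c|^2\sum\pi_j|\zeta_j|^2\le1 .$$

This contradiction proves the claim.

Fix such a small $\tau$ and an admissible $H$. Then $\sigma_1>\sigma_2=\sigma$. If $E$ solved (2) with $k=r=1$, lemma 3 would make $E$ admissible. Its norm would then exceed $\sigma_2$, contrary to (b). ∎

## 6. APPLICATIONS

### Sylvester and Lyapunov equations

Regard (1) as an equation for $H$, and let the numerical ranges of $A$ and $B$ be at distance $\delta>0$. By theorem 7, tangential ADI can meet any tolerance $\varepsilon>\sigma_{k+1}$ with rank at most $k$. For $r=1$ and $k<\operatorname{rank}(H)$, ordinary ADI with the shifts of theorem 9 attains $\sigma_{k+1}$ exactly. In that setting, any excess of the ADI error over that of the truncated SVD is due to the choice of shifts.

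For $r=1$, theorem 8 also describes the singular values of the solution in terms of the data alone. Let

$$z_k=\inf_{\rho\in\mathcal R_k}\|F_\rho\|\,\|G_\rho\| .$$

Then, for all $k$,

$$\frac{z_k}{\|A\|+\|B\|}\ \le\ \sigma_{k+1}\ \le\ \frac{z_k}{\delta}.$$

For the lower bound, take norms in $AE_\rho-E_\rho B=F_\rho G_\rho^*$ at the minimizer of theorem 8. For the upper bound, rotate and translate so that $\operatorname{Re}A\ge\frac\delta2I$ and $\operatorname{Re}B\le-\frac\delta2I$, and use $E_\rho=\int_0^\infty e^{-tA}F_\rho G_\rho^*e^{tB}dt$. Thus the rational approximation argument of [7], once weighted by $F$ and $G$, has a converse for each individual equation, with constants independent of $k$.

### Toeplitz, Hankel and Vandermonde matrices

Let $Z$ be the $n\times n$ down-shift, and let $L(x)$ be the lower triangular Toeplitz matrix with first column $x$. If $H:n\times n$ is Toeplitz, then $H-ZHZ^*$ has rank at most 2. Every matrix $E$ satisfies $E=\sum_{j\ge0}Z^j(E-ZEZ^*)Z^{*j}$. For each $k$, theorem 5 therefore gives a best approximant of the form

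$$\hat H=H-L(x_1)L(y_1)^*-L(x_2)L(y_2)^* .$$

It is described by $O(n)$ numbers, and the FFT applies it to a vector in $O(n\log n)$ operations, whatever the value of $k$. Reversing the columns gives the corresponding result for Hankel matrices.

Now let $H$ be positive semidefinite and Toeplitz, as is the covariance of uncorrelated sources at a uniform linear array. Then $H-ZHZ^*$ has at most one eigenvalue of each sign. By (6) and corollary 6, there is a positive semidefinite best approximant with error $L(x)L(x)^*-L(y)L(y)^*$.

Finally, a weighted Vandermonde matrix $H=[w_it_i^{\,j-1}]$ with $n$ columns and $|t_i|\le1$ has a displacement $H-\operatorname{diag}(t_i)HZ^*$ that vanishes outside the first column. For each $k$, it has a best approximant whose error is $[x_it_i^{\,j-1}]\,L(y)^*$ for some vectors $x$ and $y$. No spacing between the nodes is required.
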